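# The Density of Deterministic Pushdown Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of a linear-time property is the limit of the fraction of lassos of length $n$ that satisfy it. Finkbeiner and Torfah showed that ω-regular properties always have a density and that it can be computed. We show that both results fail for deterministic pushdown automata. For every $\varepsilon>0$, there is a deterministic pushdown safety property, over an alphabet that depends on $\varepsilon$, whose density function is infinitely often at most $\varepsilon$ and infinitely often at least $1-\varepsilon$. For such automata, the limiting behavior of the density function cannot be approximated algorithmically. For deterministic Büchi pushdown automata over a suitable fixed alphabet, the existence of the density is $\Pi^0_3$-complete. All results rest on one construction. With probability close to 1, a deterministic pushdown automaton can extract from a random lasso a loop of length $\Theta(\log n)$ with an end marker, on which it can then simulate a counter machine.

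## 1 Introduction

How much memory can a specification use before the probability of guessing a model stops converging? Finkbeiner and Torfah [1] measure this probability by the *density function* $r_\varphi(n)$, the fraction of lassos $(u,v)$ of length $n$ for which $uv^\omega$ satisfies $\varphi$. For ω-regular properties the function converges, and its limit is a reachability probability in a finite Markov chain. For arbitrary properties it may oscillate.

Deterministic pushdown automata look like a safe next step. On finite words, their languages have algebraic generating functions [2], which forces the fraction of accepted words to converge on average. On random infinite words, they induce probabilistic pushdown systems, whose reachability probabilities can be compared effectively with any rational number [3].

On lassos, however, the automaton reads the same random letters repeatedly. Consider a counter that adds the input numbers at even times and subtracts them at odd times. On a random infinite word it performs an unbounded random walk. On a loop of odd length, every second pass undoes the previous one, and the counter is periodic. We nest three counters of this kind. The times at which all three vanish then select a cyclic subword of the loop, which is occasionally very short.

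The automaton cannot recognize a short subword directly, because a random word can imitate any finite number of repetitions. We therefore let it collect random bits on its stack, and we arrange that, with high probability, only a subword $\#a^{k-1}$ with $k=\Theta(\log n)$ can remove them all. Once the bits are gone, the automaton can compute with $k$. Table 1 summarizes the consequences.

**Table 1.** Finite and pushdown automata. The pushdown results hold over suitable finite alphabets.

| | deterministic parity [1] | deterministic pushdown |
|---|---|---|
| density function | converges | can oscillate between $\varepsilon$ and $1-\varepsilon$, even for safety |
| limiting value | computable in P | not approximable, even for safety |
| does the density exist? | always | $\Pi^0_3$-complete (Büchi) |
| is the density 0? | NL-complete | $\Pi^0_3$-complete (Büchi) |
| is the density 1? | NL-complete | $\Pi^0_3$-complete (co-Büchi) |

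The last three entries are as high as possible for any effectively given class of properties with decidable lasso membership.

**Related work.** The closest result is the non-convergence theorem of [1]. Its property is defined from freely chosen sequences of integers and is not tied to an automaton model. Other work on lassos concerns counting at a fixed bound [4] and approximation by automata that are exact up to a bound [5]. We know of no earlier result on the lasso density of deterministic pushdown properties.

For finite words, Kemp [6] gave an inherently ambiguous context-free language with a transcendental density; see also Sin'ya [7]. Kozik [8] proved that the existence of the density is undecidable for context-free grammars, as is the existence of the relative density of two unambiguous languages. Our results concern the absolute density of a single deterministic automaton.

We borrow three tools. Counters are coded by prime powers, following Minsky [9]. Using the head position as an extra counter is folklore for two-way automata. Our use of Harris' inequality in Lemma 1 follows Peres [10].

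## 2 Preliminaries

**Lassos and density.** A *lasso* of length $n$ over $\Sigma$ is a pair $(u,v)\in\Sigma^*\times\Sigma^+$ with $|uv|=n$. For $\varphi\subseteq\Sigma^\omega$, the value $r_\varphi(n)$ is the probability that $uv^\omega\in\varphi$ for a uniformly random lasso of length $n$. Thus $|v|$ is uniform in $\{1,\dots,n\}$, and the letters are independent and uniform. The *density* of $\varphi$ is $\lim_n r_\varphi(n)$, if the limit exists.

**Pushdown automata.** Our automata are deterministic, never block, and perform a bounded number of stack operations per input letter. A Büchi automaton accepts if it visits a designated set of states infinitely often. With the co-Büchi condition, the same automaton accepts the complement. A *pushdown monitor* accepts unless it enters a rejecting sink, so its language is a safety property.

**Random walks.** A *step* is a random variable with values $-1,0,1$ and probabilities $\frac14,\frac12,\frac14$. Let $W_t$ be a sum of $t$ independent steps. The letter $C$ denotes absolute constants that may change from line to line. We use the following standard facts.

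- (W1) $\Pr(W_t=x)\le C/\sqrt{t+1}$, and $1/(C\sqrt t)\le\Pr(W_1,\dots,W_t>0)\le C/\sqrt t$ for $t\ge1$ [11].
- (W2) The first visit to $x\ne0$ occurs at time $t$ with probability $|x|\Pr(W_t=x)/t$ [12]. By symmetry and unimodality, this is at most $1/t$.
- (W3) Two increasing events in independent variables are nonnegatively correlated [13].

## 3 Short Loops in Random Lassos

### 3.1 Mirrored Walks

Let $X_1,\dots,X_\ell$ be independent steps, and extend the sequence by $X_{i+\ell}=-X_i$. Its partial sums $W_i$ have period $2\ell$. For $c\in\mathbb Z$, let
$$N(\ell,c)=|\{0\le i<2\ell : c+W_i=0\}|.$$

**Lemma 1.** *For all $\ell\ge1$, $c\in\mathbb Z$ and $x\ge0$:*

1. $\mathbb E\,N(\ell,c)\le C\sqrt\ell$.
2. $\Pr(N(\ell,c)\le x)\le C(|c|+x)/\sqrt\ell$.
3. $\Pr(1\le N(\ell,c)\le x)\le Cx/\sqrt\ell$.
4. $\Pr(N(\ell,0)\le x)\le Cx^2/\ell$.
5. $\Pr(N(\ell,0)=x)\ge 2^{-x}/(C\ell)$ *for integers* $1\le x\le\ell$.

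*Proof.* The second half of the period, read backwards, is the walk $W'_j=X_\ell+\dots+X_{\ell-j+1}$. Let $V$ and $V'$ count the visits of $W$ and $W'$ to $-c$ at times $0,\dots,\ell$. They have the same distribution, and $\max(V,V')\le N(\ell,c)\le V+V'$. Item 1 follows from (W1).

Let $T$ be a return time or a passage time to a neighboring integer. By (W1), $\mathbb E\min(T,t)\le C\sqrt t$. By Markov's inequality, a sum of $y$ such times exceeds $t$ with probability at most $Cy/\sqrt{t+1}$. If $V\le x$, then a sum of $|c|$ passage times and $\lfloor x\rfloor$ return times exceeds $\ell$. This gives item 2.

For item 3, condition on the time $t$ of the first visit to $-c$. Then $V\le x$ has probability at most $Cx/\sqrt{\ell-t+1}$. The times $t\le\ell/2$ contribute at most $Cx/\sqrt\ell$. So do the later times, since each has probability at most $2/\ell$ by (W2). The same holds for $V'$.

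In item 4, both $W$ and $W'$ have at most $x$ zeros during their first $\lfloor\ell/2\rfloor$ steps. These two events are independent, and each has probability at most $Cx/\sqrt\ell$.

For item 5, require that $X_1=\dots=X_{x-1}=0$ and that all nonempty prefix sums and suffix sums of $X_x,\dots,X_\ell$ are positive. Then $N(\ell,0)=x$. By (W1) and (W3), this has probability at least $2^{-x}/(C\ell)$. ∎

### 3.2 The Search Automaton

The automaton has two parameters, a power of two $P$ and a positive integer $J$. We fix
$$p=2^{-9},\qquad q=2^{-150}.$$

**Input.** A *record* has five *entries* $(x_1,x_2,x_3,\tau,\beta)$. It is encoded by a bit string so that, for uniform bits, the entries are independent with the following distributions:

- each $x_j$ is a step;
- $\tau$ is one of the symbols $\#,a,b$, with probabilities $p,p,1-2p$;
- $\beta$ is a bit that equals 1 with probability $q$.

A letter is an array of $8P$ records. The alphabet therefore has the form $2^{AP}$.

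Let $w_0w_1\cdots$ be the input, and put $P_j=2^{j-1}P$ for $j=1,2,3$. We define $\xi_j(t)$ as $(-1)^{\lfloor t/P_j\rfloor}$ times the entry $x_j$ of record number $t\bmod P_j$ of $w_t$. The values $\tau(t)$ and $\beta(t)$ are taken from record number $t\bmod 8P$ of $w_t$. The automaton obtains all five values by keeping $t\bmod 8P$ in its state.

**Counters.** From bottom to top, the stack holds a *work area* and three signed unary counters $c_3,c_2,c_1$, initially zero. Time $t$ is *active* if all three counters are zero before $w_t$ is read. At an active time, a finite *controller* receives $\tau(t)$ and $\beta(t)$. It may operate on the work area, and it may decide to *leave*. The counters are updated at every time $t$ as follows.

- If the controller leaves, then $c_1$ becomes $\xi_1(t)-1$, while $c_2$ and $c_3$ remain zero.
- Otherwise, $\xi_3(t)$ is added to $c_3$ if $c_1=c_2=0$. Then $\xi_2(t)$ is added to $c_2$ if $c_1=0$. Finally, $\xi_1(t)$ is added to $c_1$.

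A part of the stack is accessed only when all parts above it are empty, so this is a deterministic pushdown automaton.

The current *level* $h$ is the number of times the controller has left. With $S_t=\sum_{i<t}\xi_1(i)$, we always have $c_1=S_t-h$. A level is *entered* at its first active time.

**Controller.** The work area initially contains $J$ zeros. Whenever the controller leaves, it pushes $\beta(t)$. If the first symbol it receives at a level is $\#$, it starts a *round*. Otherwise it leaves. During a round it acts as follows.

- On $a$, it pops one bit. If there is no bit to pop, the search *ends*.
- On $\#$, the round is complete. The round *fails* if no 0 was popped during it, and then the controller leaves. Otherwise a new round starts.
- On $b$, it leaves.

The *length* of a round is its number of $a$'s. After the search has ended, the controller never leaves again. Its further behavior is specified in Section 4.

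The *track* of a level that becomes current is the sequence of symbols $\tau(t)$ that the controller would receive if it never left this level. The level is *closed* if its track is infinite and contains no $b$.

### 3.3 Tracks

We use the abbreviations
$$\lambda=\log_2 n,\qquad \kappa=\lambda/750,\qquad H=\lfloor n^{0.27}\rfloor,\qquad G=\lfloor n^{0.21}\rfloor .$$
In this subsection, the lengths $s=|u|$ and $m=|v|$ are fixed, with $s+m=n$ and
$$m\ge n/\lambda,\qquad 2P\nmid m. \tag{1}$$
Asymptotic estimates are for fixed $P,J$ and are uniform in $s,m$. "With high probability" means with probability $1-o(1)$.

Let $L=\operatorname{lcm}(m,P)$. This is an odd multiple of $P$, and $n/\lambda\le L\le Pn$. Two times $t,t'\ge s$ use the same entry for $\xi_j$ exactly if they are congruent modulo $2^{j-1}L$. For $\tau$ and $\beta$, the modulus is $8L$. The signs in the definition of $\xi_j$ give, for $t\ge s$,
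$$\xi_1(t+L)=-\xi_1(t),\qquad \xi_2(t+2L)=-\xi_2(t),\qquad \xi_3(t+4L)=-\xi_3(t). \tag{2}$$
In particular, $S$ has period $2L$ from time $s$ on. Let $\ell(h)$ be the number of its visits to $h$ per period. Given $u$, this number is distributed as $N(L,S_s-h)$.

**Independence.** All times that use a given entry for $\xi_2,\xi_3,\tau$ or $\beta$ have the same value $S_t$. We say that the entry *belongs* to that level. At level $h$, the automaton accesses such input entries only if they belong to $h$.

Let $\mathcal F_h$ be the information consisting of $S$, the entries for $\xi_2,\xi_3,\tau$ that belong to levels below $h$, and the bits popped at those levels. It determines the run until $h$ becomes current, except for the values of unpopped bits. Two facts follow.

- Given $\mathcal F_h$, the entries belonging to $h$ are independent and have their original distributions.
- Pushed bits come from distinct entries and have no influence before they are popped. Hence each popped bit, other than the initial zeros, equals 1 with probability $q$, given all values of $\xi_1,\xi_2,\xi_3,\tau$ and all earlier popped bits.

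**Periods.** Suppose that level $h$ is current at a time $t\ge s$, with counter values $c_1,c_2,c_3$, and is never left. Let $N_j$ count the times in $[t,t+2^jL)$ at which the first $j$ counters vanish. Then $N_1=\ell(h)$.

By (2), the increments added to the second counter change sign after $N_1$ additions. Those added to the third change sign after $N_2$ additions. So, as long as the loop entries belonging to $h$ are unexposed, we have conditionally
$$N_2\sim N(N_1,c_2),\qquad N_3\sim N(N_2,c_3), \tag{3}$$
where $N(0,c)=0$. From time $t$ on, the track repeats a word of $N_3$ independent symbols, and it is finite if $N_3=0$. We call $N_3$ the *period* of the level.

Let $h_0$ be the level that is current at time $s$. It is determined by $u$. We first show that passing from $u$ into the loop is mostly harmless.

**Lemma 2.**

1. *With high probability, $h_0\le H/2$ and level $h_0$ is not closed.*
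2. *For every $\delta>0$ there is a $\Lambda$, independent of $P$ and $J$, such that the following holds if $L\ge\Lambda n$ and $n$ is large. With probability at least $1-\delta$, the track of $h_0$ is infinite and $\ell(h)\ge1$ for all $0\le h\le H$.*

*Proof.* Before time $s$, all entries are fresh. Write $Z=O_{\Pr}(g)$ if $\Pr(|Z|>Kg)\to0$ as $K\to\infty$, uniformly in all parameters.

Whenever $c_1=0$, the counter becomes negative and stays negative for $n$ steps with probability at least $1/(C\sqrt n)$. So it vanishes $O_{\Pr}(n^{1/2})$ times before time $s$.

The increments actually added to $c_2$ are independent steps. By Kolmogorov's inequality, $c_2=O_{\Pr}(n^{1/4})$ at time $s$. By (W1), only $O_{\Pr}(n^{1/4})$ of these additions start from $c_2=0$. These are exactly the times at which $c_3$ is updated, so $c_3=O_{\Pr}(n^{1/8})$ at time $s$.

Each level entered in the prefix starts with $\#$ with conditional probability $p$, and then it causes an update of $c_3$. Hence $h_0=O_{\Pr}(n^{1/4})$, and $c_1=S_s-h_0=O_{\Pr}(n^{1/2})$ at time $s$.

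Now condition on $u$ and apply (3) at time $s$. Three applications of Lemma 1(3), with thresholds $L^{1/4}$, $L^{1/16}$ and $L^{1/64}$, give $\Pr(1\le N_3\le L^{1/64})=o(1)$. If $N_3>L^{1/64}$, the track avoids $b$ with probability at most $(2p)^{L^{1/64}}$. This proves item 1.

For item 2, choose $K$ such that $|c_j|\le Kn^{2^{-j}}$ holds for $j=1,2,3$ with probability at least $1-\delta/5$. Under these bounds, Lemma 1(2) gives
$$\begin{aligned}
\Pr(N_3=0\mid N_2\ge K_2n^{1/4})&\le CK/\sqrt{K_2},\\
\Pr(N_2<K_2n^{1/4}\mid N_1\ge K_1n^{1/2})&\le C(K+K_2)/\sqrt{K_1},\\
\Pr(N_1<K_1n^{1/2})&\le C(K+K_1)/\sqrt\Lambda .
\end{aligned}$$
Choose $K_2$, then $K_1$, then $\Lambda$, so that each bound is at most $\delta/5$.

Finally, the values that $S$ takes in the loop form an interval. By Lemma 1(2), this interval misses $0$ or $H$ with probability at most $C(\mathbb E|S_s|+H)/\sqrt L\le C/\sqrt\Lambda$. This is also at most $\delta/5$ for large $\Lambda$. ∎

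Levels above $h_0$ are entered inside the loop with all counters zero. Their periods can therefore be estimated from both sides. Put $\eta_h=\ell(h)^{-1/2}$ if $\ell(h)\ge1$, and $\eta_h=0$ otherwise.

**Lemma 3.** *Given $\mathcal F_h$, on the event that $h>h_0$ and $h$ is entered, the period $k_h$ of $h$ satisfies*
$$\Pr(k_h\le x)\le Cx^2\eta_h,\qquad \Pr(k_h=x)\ge 2^{-x}\eta_h/C,$$
*where the second bound is for integers $1\le x\le\sqrt{\ell(h)}/C$. Moreover, $\mathbb E[\eta_h^2\mid u]\le n^{-1/2+o(1)}$ uniformly in $h$ and $u$.*

*Proof.* Write $\ell=\ell(h)$. By (3), $N_2\sim N(\ell,0)$ and $k_h\sim N(N_2,0)$. Lemma 1(4) gives
$$\mathbb E[1/N_2]=\sum_{y\ge1}\frac{\Pr(N_2\le y)}{y(y+1)}\le\sum_{y\ge1}\min(C/\ell,\,y^{-2})\le C/\sqrt\ell .$$
A second application of Lemma 1(4) yields the upper bound. By Lemma 1(1) and (2), we have $\sqrt\ell/C\le N_2\le C\sqrt\ell$ with probability at least $\frac12$. Lemma 1(5) then yields the lower bound. Finally, Lemma 1(3) gives
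$$\mathbb E[\eta_h^2\mid u]\le\sum_{y\ge1}\frac{\min(Cy/\sqrt L,\,1)}{y(y+1)}\le \frac{C\log L}{\sqrt L}. \qquad ∎$$

Next we bound the number of bits that other levels consume. Let $Y_h$ be the length of the longest prefix of the track of $h$ that contains no $b$ and uses no entry twice. Put $Y_h=0$ if $h$ never becomes current.

**Lemma 4.** *If $h$ is not closed, or is left before time $s$, then the search attempts at most $Y_h$ pops at level $h$. For all $i\ge0$ and $x>0$,*
$$\Pr\Big(\exists j\ge i:\ \sum_{h=i}^j(Y_h-\tfrac12)\ge x\Big)\le4^{-x}.$$

*Proof.* Pops are attempted only before the first $b$. No entry is repeated before time $s$ or within a finite track. In an infinite track, the first $b$, if there is one, precedes the first repetition. This proves the first claim.

We have $\Pr(Y_h\ge y\mid\mathcal F_h)\le(2p)^y=256^{-y}$, so $\mathbb E[4^{Y_h-1/2}\mid\mathcal F_h]\le1$. The products of the variables $4^{Y_h-1/2}$ thus form a nonnegative supermartingale. The second claim is its maximal inequality. ∎

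### 3.4 The Outcome of the Search

We say that the search *succeeds with period $k$* if $2P\nmid m$, we have $\kappa<k<2\kappa$, and the search ends at a level above $h_0$ with period $k$ and track $(\#a^{k-1})^\omega$.

**Theorem 1.** *For every $\varepsilon>0$ there are $P$ and $J$ such that, on a uniformly random lasso of length $n$:*

1. *for all large $n$, the search succeeds with probability at least $1-\varepsilon$;*
2. *the probability that the search ends at a closed level without succeeding tends to 0.*

*Proof.* We first fix lengths that satisfy (1). Call a level $h$ a *trap* if $h_0<h\le H$ and $h$ is entered and closed. By Lemma 3,
$$\Pr(h\text{ is a trap of period}\ge x\mid\mathcal F_h)\le C\eta_h\sum_{k\ge x}k^2(2p)^k. \tag{4}$$
Lemma 3 and the Cauchy–Schwarz inequality give
$$\mathbb E[\eta_h\mid u]\le n^{-1/4+o(1)},\qquad \mathbb E[\eta_h\eta_{h'}]\le n^{-1/2+o(1)}.$$
The expected number of traps is therefore at most $n^{0.02+o(1)}$. Note that $0.02=15/750$ and $q^\kappa=n^{-0.2}$.

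We show that each of the following seven statements holds with high probability.

**(a)** *We have $h_0\le H/2$, and $h_0$ is not closed.* This is Lemma 2(1).

**(b)** *Every trap has period less than $2\kappa$.* We have $(2p)^{2\kappa}=n^{-16/750}$. By (4), the expected number of exceptions is at most $n^{-1/750+o(1)}$.

**(c)** *Traps are more than $G$ levels apart from each other and from $h_0$.* For two given levels, apply (4) to the higher one and then to the lower one. For the levels just above $h_0$, apply (4) and then condition on $u$. The expected number of exceptions is at most $HGn^{-1/2+o(1)}+Gn^{-1/4+o(1)}=o(1)$.

**(d)** *For all $0\le i\le j\le H$, we have $\sum_{h=i}^j(Y_h-\frac12)<\lambda$.* By Lemma 4, this fails with probability at most $(H+1)n^{-2}$.

**(e)** *Suppose that a trap is entered with at least $G/3$ bits in the work area, has period less than $2\kappa$, and has a track that starts with $\#$ and contains a round shorter than $\kappa$. Then it is left after at most $G/4$ pops.*

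The first $\lfloor G/(8\kappa)\rfloor$ periods pop at most $G/4$ bits, and for large $n$ none of these is an initial zero. Each period contains a round that fails with conditional probability at least $n^{-0.2}$. So an exception has probability at most $H(1-n^{-0.2})^{\lfloor G/(8\kappa)\rfloor}=o(1)$.

**(f)** *In no trap does a round of length at least $\kappa$ fail with fewer than $2\lambda$ bits remaining.* A trap completes at most $2\lambda+1$ such rounds with so few bits remaining. Each fails with conditional probability at most $n^{-0.2}$. The expected number of exceptions is at most $n^{0.02-0.2+o(1)}$.

**(g)** *Level $H$ is never left.* Put $k^*=\lceil1.4\kappa\rceil+1$, and call a trap *deep* if its track is $(\#a^{k^*-1})^\omega$. The first deep trap is entered with at most $H+J$ bits. Each of its rounds fails with probability at most $q^{1.4\kappa}=n^{-0.28}$. It is therefore left with probability at most $(H+J)n^{-0.28}=o(1)$. It remains to show that entering level $H$ without meeting a deep trap has probability $o(1)$.

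Call $h$ *regular* if $\lambda^3\le\ell(h)\le\lambda\sqrt L$. By Lemma 1(1) and (3), each level is irregular with $\ell(h)\ge1$ with probability $o(1)$, uniformly in $h$. By Markov's inequality, with high probability at most $H/4$ levels in $[0,H]$ are of this kind. If in addition (a) holds and level $H$ is entered, then at least $H/4$ regular levels in $(h_0,H]$ are entered.

By Lemma 3, each of these levels is a deep trap with conditional probability at least
$$\theta=(p/2)^{k^*}\,n^{-1/4-o(1)}=n^{-14/750-1/4-o(1)}.$$
Since $H\theta=n^{1/750-o(1)}$, we have $(1-\theta)^{H/4}=o(1)$. This proves (g).

**Consequences.** Assume (a)–(g), and let $n$ be large. The run eventually stays at a level $j$ with $h_0\le j\le H$. By (a), the pop bound of Lemma 4 applies to every level up to $j$ that is not a trap.

By (c), the $G$ levels before a trap are not traps. Each of them pushes one bit. By (d), every trap is thus entered with at least $G/2-\lambda\ge G/3$ bits.

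Consider a trap that pops more than $G/4$ bits. Its track starts with $\#$, and by (b) and (e) all its rounds have length at least $\kappa$. Its period $k$ is less than $2\kappa$, so there is only one round per period. Its track is therefore $(\#a^{k-1})^\omega$ with $\kappa<k<2\kappa$. We draw two conclusions.

- If the search ends at a closed level, then this level is a trap that pops at least $G/3$ bits, so the search succeeds.
- Whenever a trap is left, at least $2\lambda$ bits remain. This is clear if it pops at most $G/4$ bits, and it follows from (f) otherwise.

**Item 2.** The first conclusion proves item 2 for lengths that satisfy (1). The lengths $m<n/\lambda$ have total probability $o(1)$. If $m\ge n/\lambda$ and $2P\mid m$, then $\xi_1$ has period $m$ in the loop, with independent steps in one period. By (W1), their sum is nonzero with high probability. In that case $S$ takes each value only finitely often, and no level is closed.

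**Item 1.** Put $\delta=\varepsilon/5$, and take $\Lambda$ from Lemma 2(2). Choose $J$ with $4^{-J}\le\delta$, a power of two $B\ge1/\delta$, and a power of two $P\ge\max(B,\Lambda B/\delta)$. With probability at least $1-2\delta$, we have $m\ge\delta n$ and $B\nmid m$. For large $n$, such lengths satisfy (1) and $L\ge mP/B\ge\Lambda n$. Under (a)–(g), only two ways of not succeeding remain.

First, the search may end at a level $j$ that is not a trap. Let $i$ be the last trap before $j$, and let $F\ge2\lambda$ be the number of bits after $i$ is left. If there is no such trap, put $i=-1$ and $F=J$. Exhausting the work area requires
$$Y_j\ge F+1+\sum_{i<h<j}(1-Y_h),\qquad\text{and hence}\qquad\sum_{h=i+1}^j(Y_h-\tfrac12)>F.$$
For $i\ge0$, this contradicts (d). For $i=-1$, it has probability at most $4^{-J}\le\delta$ by Lemma 4.

Second, the search may never end. Then the track of the final level $j$ is finite. Indeed, staying at a level with an infinite track requires that $b$ and $\#\#$ never occur, which forces infinitely many pops. So either $j=h_0$ has a finite track, or $j>h_0$ and $\ell(j)=0$. By Lemma 2(2), this has probability at most $\delta$.

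The total failure probability is at most $4\delta+o(1)$. ∎

## 4 Density of Deterministic Pushdown Properties

### 4.1 Computing on a Short Loop

After a successful search, the work area is empty and the controller receives a periodic sequence with one $\#$ per period. We use this sequence to run programs.

A *register program* has a finite control and one register $x\ge1$. It can reset $x$ to 1, multiply $x$ by a constant, test divisibility by a constant, divide by a constant that divides $x$, accept, or reject. It runs with a *bound* $k\ge2$. A multiplication whose result is at least $k$ causes an *overflow*: the register is reset, and the program is notified. By coding counters as exponents of distinct primes, a register program simulates any counter machine up to the first overflow [9].

The initial value of $x$ is a random *seed*. It is the position of the first 0 among $k-1$ independent bits, each equal to 1 with probability $q$. If there is no 0, the seed is 1. Let $f(k)$ be the probability that the program accepts with bound $k$.

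**Lemma 5.** *Fix $\varepsilon$, $P$ and $J$ as in Theorem 1, and let $\pi_n(k)$ be the probability that the search succeeds with period $k$. From a register program one can construct a pushdown monitor for a property $\varphi$ and a deterministic Büchi pushdown automaton for a property $\psi$ such that, for large $n$,*
$$\sum_k\pi_n(k)(1-f(k))\ \le\ r_\varphi(n)\ \le\ 1-\sum_k\pi_n(k)f(k),$$
$$r_\psi(n)=\sum_k\pi_n(k)f(k)+o(1).$$

*Proof.* Suppose that the search has succeeded with period $k$. The controller stores $x$ in unary in the work area and starts each instruction just after receiving $\#$. It loads the seed from the bits $\beta$ that accompany the next $k-1$ symbols. These bits belong to the final level and have not been used, so they have the required distribution.

To multiply by $d$, the controller empties the work area, letting $d$ symbols pass for each unit it pops. It sees $\#$ during this process exactly if $dx\ge k$, and so it detects an overflow. To divide by $d$, it lets one symbol pass for every $d$ units. Unless there is an overflow, it is now $y$ positions past $\#$, where $y$ is the desired result and $1\le y<k$.

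The controller then pushes one unit per symbol, up to and including the next $\#$. This stores $k-y$. It pops these units, letting one symbol pass for each, and again pushes up to and including the next $\#$. This stores $y$. While pushing, it computes the residues needed for divisibility tests. A reset pops one unit per symbol and then pushes a single unit. If the search has not succeeded, the same rules are applied and completed arbitrarily.

The monitor enters its rejecting sink when the program accepts. This gives the bounds on $r_\varphi$.

The Büchi automaton visits an accepting state at every active time after the program has accepted. It enters a rejecting sink if it receives $b$ after the search has ended. It can thus accept only if the search ends at a closed level. After a successful search, it accepts exactly if the program does. Theorem 1(2) gives the formula for $r_\psi$. ∎

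### 4.2 Non-convergence

**Theorem 2.** *For every $\varepsilon>0$ there is a finite alphabet with:*

1. *a safety property $\varphi$, recognized by a pushdown monitor, such that $r_\varphi(n)\le\varepsilon$ for infinitely many $n$ and $r_\varphi(n)\ge1-\varepsilon$ for infinitely many $n$;*
2. *a property $\psi$, recognized by a deterministic Büchi pushdown automaton, such that $\liminf r_\psi(n)=0$ and $\limsup r_\psi(n)\ge1-\varepsilon$.*

*Proof.* The *doubling program* resets $x$ and doubles it until it overflows. It accepts if the number of doublings, which is $\lceil\log_2k\rceil$, is odd.

Let $n_j=2^{750\cdot2^j}$. For $n=n_j$ we have $\kappa=2^j$, so $\pi_n$ is supported on the interval $(2^j,2^{j+1})$. On this interval, $f=1$ if $j$ is even and $f=0$ if $j$ is odd. By Theorem 1, $\sum_k\pi_n(k)\ge1-\varepsilon$ for large $n$. Both claims now follow from Lemma 5. ∎

Finkbeiner and Torfah confine the oscillation of a density function to an interval determined by the good and bad prefixes [1]. Theorem 2 shows that for deterministic pushdown safety properties, the oscillation itself can span almost all of $[0,1]$.

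### 4.3 Decision Problems

We first show that no algorithm can give even a rough estimate of the limiting behavior.

**Theorem 3.** *For every $0<\varepsilon<\frac12$ there is a finite alphabet over which no algorithm distinguishes pushdown monitors with $\limsup r_\varphi(n)\le\varepsilon$ from those with $\liminf r_\varphi(n)\ge1-\varepsilon$, even if one of the two cases is promised to hold.*

*Proof.* Given a counter machine, take the program that resets $x$, simulates the machine from zero counters, and accepts if the machine halts before any overflow. If the machine halts, then $f(k)=1$ for all large $k$. Otherwise $f(k)=0$ for all $k$. The distributions $\pi_n$ are supported on $k>\kappa$, and $\kappa\to\infty$. Lemma 5 therefore reduces the halting problem to the stated one. ∎

For the qualitative problems we can determine the exact degree of undecidability.

**Theorem 4.** *There is a finite alphabet over which the following problems are $\Pi^0_3$-complete:*

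1. *whether the property of a deterministic Büchi pushdown automaton has a density;*
2. *whether the property of a deterministic Büchi pushdown automaton has density 0;*
3. *whether the property of a deterministic co-Büchi pushdown automaton has density 1.*

*Proof.* Membership of a lasso reduces to the emptiness problem for pushdown systems with a Büchi or co-Büchi condition, which is decidable [14]. Hence the density function is a computable sequence of rationals. Being a Cauchy sequence, converging to 0, and converging to 1 are all $\Pi^0_3$ conditions.

For hardness, fix $\varepsilon=\frac12$. Consider a nonhalting counter machine $M$ with a marked state, whose steps change at most one counter by at most one. It is $\Pi^0_3$-hard to decide whether, on every input $i$, the machine visits the marked state only finitely often. This follows from the $\Sigma^0_2$-completeness of the finiteness problem for computably enumerable sets [15].

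We code the counters of $M$ by primes, using 2 for the input counter. Let $d$ be a prime larger than all of them. The program starts from the seed, divides out the primes of the other counters, and simulates $M$. After every step, it multiplies $x$ by $d$. If the step has reached the marked state, it performs three further multiplications by $d$, which we call a *window*. If the first overflow occurs in a window, it runs the doubling program. If the first overflow occurs elsewhere, it rejects.

Consider the computation for a fixed seed without a bound. The register values between simulated steps increase strictly. From some point on, each of them is at least as large as all earlier values, including intermediate ones. A sufficiently late window that starts with value $x$ therefore contains the first overflow exactly for the bounds $x<k\le d^3x$. This range includes the intervals $(2^j,2^{j+1})$ for two consecutive values of $j$.

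Suppose that every input leads to finitely many marked visits. Then each seed is accepted for only finitely many bounds $k$. Since the seed exceeds $e$ with probability at most $q^e$, we get $f(k)\to0$. By Lemma 5, $\psi$ has density 0.

Suppose instead that some input $i$ leads to infinitely many marked visits. For large $k$, the seed $2^i$ has probability at least $\gamma=(1-q)q^{2^i-1}$. Thus $f\ge\gamma$ on $(2^j,2^{j+1})$ for infinitely many even $j$, while $f=0$ on these intervals for all odd $j$. Evaluating at the bounds $n_j$ from Theorem 2 gives $\liminf r_\psi(n)=0$ and $\limsup r_\psi(n)\ge\gamma/2$. So $\psi$ has no density.

This proves hardness for items 1 and 2. Item 3 follows by complementation. ∎

## 5 Discussion

The convergence theorem and the density algorithms of [1] do not extend to deterministic pushdown automata, even for safety properties. The obstacle is specific to lassos. The Markov chain analysis of an automaton assumes fresh input, and a stack is enough to exploit the repetition of a random loop.

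Several questions remain open. Our alphabets are large and depend on $\varepsilon$, and we have not attempted a binary encoding. The error $\varepsilon$ comes in part from loop lengths that are divisible by the clock period, and we do not know whether a single deterministic automaton can have lower limit 0 and upper limit 1. Finally, the construction nests three counters above a stack of bits. It does not settle whether every deterministic one-counter property has a density.
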